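# The metric entropy of spline spaces of arbitrary order with arbitrary knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk bounds for regression splines often rest on nets that approximate an $L^2$ ball in the $L^2$ norm and the sup norm at once. Here the smallest size of such a net is found for splines on $[0,1]$ of every order and with arbitrary knots, up to a factor $C^D$, where $D$ is the dimension and $C$ is an absolute constant. To this accuracy, the size is the same as for a histogram whose bin widths $h_1,\dots,h_D$ are the integrals of the B-splines. It is also shown that the D-efficiency of the uniform design is within absolute constant factors of the geometric mean of the numbers $Dh_i$, and that an explicit design has D-efficiency at least $1/(2e)$ for all orders and knots.

## 1 Introduction

When the order and the knots of a regression spline are chosen from the data, the penalty must reflect the size of each candidate space. In the theory of Birgé and Massart [3] and Barron, Birgé and Massart [2], size is measured by nets. Call $T\subset\mathcal B$ a *$(\delta,r)$-net* of $\mathcal B$ if every $u\in\mathcal B$ has some $v\in T$ with

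$$\|u-v\|\le\delta\quad\text{and}\quad\|u-v\|_\infty\le r\delta,$$

where $\|\cdot\|$ is the $L^2$ norm. One needs a constant $B'$ such that balls of radius $\sigma$ in a $D$-dimensional model have nets with at most $(B'\sigma/\delta)^D$ points. The term $D\log B'$ then enters the penalty.

Classical entropy bounds for splines, such as that of Shen and Wong [19], keep the order fixed. Huang [9] selects both the order $q$ and unequally spaced knots, and therefore needs to know how $B'$ depends on them. For $r=1$, the constant used there is

$$B'=\sqrt{2\pi e}\,\Big(0.5+q^{3/2}(2q+1)9^{q-1}\sqrt R\Big),\tag{1}$$

where $R$ is the ratio of the longest knot interval to the shortest. The factor $9^q$ comes from the condition number of the B-spline basis. Scherer and Shadrin [17] bounded that number by $q2^q$, and Zhong [22] recently reduced the polynomial factor. However, the exponential growth is real (Lyche [14]), so a better estimate of the condition number cannot remove it from (1). Discretization theorems for general spaces avoid the basis, but they lose a factor $\sqrt D$ in the sup norm [12].

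The question studied here is what the best constant $B'$ is, as a function of the order, the knots and $r$. I know of no earlier bound that is free of the order, even for equally spaced knots. The answer, up to absolute constant factors, is

$$B(r)=\prod_{i=1}^D\max\Big\{1,\frac1{r\sqrt{Dh_i}}\Big\}^{1/D},\tag{2}$$

where $h_i$ is the integral of the $i$-th B-spline.

Section 2 gives a volume inequality that uses only the number of sign changes. Section 3 contains (2) and the results on designs. Their proofs combine Olshanski's [15] link between B-splines and Gelfand–Tsetlin polytopes with the deletion of every $(q+1)$-th knot.

## 2 Nets for Weak Chebyshev Spaces

Let $S$ be a space of real functions on a set $\mathcal X\subset\mathbb R$, with basis $\phi_1,\dots,\phi_D$. It is a *weak Chebyshev space* if none of its members takes strictly alternating signs at $D+1$ increasing points. Volumes in $S$ are computed in the coordinates of the basis. Let $U_\infty$ be the unit ball of the sup norm, and put

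$$\phi=(\phi_1,\dots,\phi_D),\qquad \Delta(x_1,\dots,x_D)=\det[\phi_i(x_j)],\qquad m=\sup|\Delta|.$$

**Theorem 1** *Let $S$ be a weak Chebyshev space of dimension $D$.*

*(i) If the members of $S$ are bounded, then $1\le m\operatorname{vol}(U_\infty)\le 2^D$.*

*(ii) Let $\mu$ be a measure on $\mathcal X$ for which $S$ has an $L^2(\mu)$-orthonormal basis $\psi_1,\dots,\psi_D$, and let $K=\sum_i\psi_i^2$. Let $\delta>0$, and let $\mathcal B$ be a subset of an $L^2(\mu)$ ball of radius $\sigma$ in $S$. Then there is $T\subset\mathcal B$ with*

$$|T|\le\Big(\sqrt{2\pi e}\,(1+2\sigma/\delta)\Big)^D$$

*such that every $u\in\mathcal B$ satisfies $|u-v|\le\delta\sqrt{K/D}$ on $\mathcal X$ for some $v\in T$.*

Section 5.1 contains the proof.

**Remark.** The function $\sqrt{K/D}$ has norm one, so (ii) bounds the local bracketing entropy with a constant that depends on neither $S$ nor $\mu$. The sign condition matters: for the span of $D$ Rademacher functions, the constant must grow like $\sqrt D$. For trigonometric polynomials, a volume bound like (i) is due to Kashin [11].

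## 3 Application to B-splines

From now on, $c$ and $C$ denote positive absolute constants whose values may change. Let $q\ge1$ and $N=D+q$, and take knots $t_1\le\dots\le t_N$ with $t_i<t_{i+q}$ and

$$t_1=\dots=t_q=0,\qquad t_{D+1}=\dots=t_N=1.\tag{3}$$

Then $N\le2D$. Interior knots may be repeated. Let $S$ be spanned by the B-splines $\phi_1,\dots,\phi_D$ of order $q$, normalized to sum to one on $[0,1]$. They are taken right continuous, except at $1$, where they are left continuous. Put

$$h_i=\int\phi_i=\frac{t_{i+q}-t_i}{q},$$

so that $\sum_ih_i=1$. The norm $\|\cdot\|$ and the function $K$ now refer to Lebesgue measure.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for every order, every knot sequence as above, every $r>0$ and all $0<\delta\le\sigma$. Each subset of an $L^2$ ball of radius $\sigma$ in $S$ has a $(\delta,r)$-net with at most*

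$$\big(C\,B(r)\,\sigma/\delta\big)^D$$

*points. Each $(\delta,r)$-net of the whole ball has at least $\big(c\,B(r)\,\sigma/\delta\big)^D$ points.*

The models in [9] are subsets of $S$ that contain a ball. Theorem 2 therefore identifies the least admissible constant in Assumption M2 of [9], with exponent $D$, up to an absolute factor.

**Corollary 1** *Suppose that the interior knots are simple. Then $B(1)\le e\sqrt R$. If they are also multiples of $2^{-J}$, then $D\log B(1)\le2^J$.*

Thus all dependence on $q$ can be deleted from (1). With (1), the term $D\log B'$ is at least of order $qD$. With the best constant and dyadic knots, it is at most $C(2^J+q)$, and the penalty in [9] already has a separate term of that size.

The same numbers $h_i$ govern the choice of design. For a probability measure $\mu$ on $[0,1]$, let $G_\mu=[\int\phi_i\phi_j\,d\mu]$. The D-efficiency of $\mu$ is

$$\operatorname{eff}(\mu)=\Big(\det G_\mu\big/\sup_\nu\det G_\nu\Big)^{1/D},$$

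where $\nu$ ranges over all probability measures on $[0,1]$. See Kaishev [10] for D-optimal designs in spline regression.

**Theorem 3** *For every order and every knot sequence as above:*

*(i) the uniform design has D-efficiency between $c\prod_i(Dh_i)^{1/D}$ and $C\prod_i(Dh_i)^{1/D}$;*

*(ii) the design with density $K/D$ has D-efficiency at least $1/(2e)$.*

The design in (ii) is the result of a single step of the multiplicative algorithm of Silvey, Titterington and Torsney [20], started at the uniform design. Sections 5.2–5.5 contain the proofs for this section.

## 4 Conclusion

The size of simultaneous $L^2$ and sup norm nets for splines on $[0,1]$ has been determined up to a factor $C^D$. The order and the knots enter only through the integrals of the B-splines, although the B-spline basis can be exponentially ill conditioned. The same is true, up to a constant factor, of the D-efficiency of the uniform design. The constants obtained in Theorem 2 and Theorem 3(i) are large, and their best values are left open.

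## 5 Proofs

Write $\omega_d$ for the volume of the Euclidean unit ball in $\mathbb R^d$. Then $(4/d)^{d/2}\le\omega_d\le(2\pi e/d)^{d/2}$. The usual packing argument will be needed several times.

**Fact 1** *Let $W\subset U$ be symmetric convex bodies in $\mathbb R^d$, and let $\mathcal B$ lie in a translate of $\sigma U$. Then $\mathcal B\subset T+\delta W$ for some $T\subset\mathcal B$ with $|T|\le(1+2\sigma/\delta)^d\operatorname{vol}U/\operatorname{vol}W$.*

Indeed, take $T$ maximal such that the sets $v+\frac\delta2W$, $v\in T$, are disjoint, and compare volumes.

### 5.1 Proof of Theorem 1

If $\Delta(x)\ne0$, the set $\{f:|f(x_j)|\le1\text{ for all }j\}$ contains $U_\infty$ and has volume $2^D/|\Delta(x)|$. This gives the upper bound in (i).

For the lower bound, a function will be described by its extreme values between successive zeros. That such values can be prescribed goes back to Davis [7] and Fitzgerald and Schumaker [8]. Here we also use the Jacobian of this description. The case $D=1$ is trivial, so let $D\ge2$.

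*Reduction to a smooth space.* Take increasing finite subsets of $\mathcal X$ whose images under $\phi$ span $\mathbb R^D$ and have dense union in $\phi(\mathcal X)$. Their unit balls decrease to $U_\infty$, and their maximal determinants are at most $m$. Hence we may assume that $\mathcal X=\{1,\dots,n\}$. For $\varepsilon>0$ and $x\in[1,n]$, put

$$\tilde f(x)=\sum_{l}f(l)\,e^{-(x-l)^2/\varepsilon}\Big/\sum_{l}e^{-(x-l)^2/\varepsilon}.$$

Up to a positive smooth factor, $\tilde f$ is a polynomial in $e^{2x/\varepsilon}$ whose coefficients have the signs of the $f(l)$. By Descartes' rule, if $f\neq0$ then $\tilde f$ has at most $D-1$ zeros, counted with multiplicity.

Each vector $\tilde\phi(x)$ is a convex combination of the $\phi(l)$, so the new determinants are bounded by $m$. Also $\|\tilde f\|_\infty\to\|f\|_\infty$ as $\varepsilon\to0$, uniformly on bounded subsets of $S$. It therefore suffices to treat the smooth space, and we drop the tildes.

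*Prescribing the extreme values.* Let $1=z_0\le z_1\le\dots\le z_D=n$. The functions that vanish at $z_1,\dots,z_{D-1}$, with multiplicities, form a line, since otherwise a nonzero one would have a further zero. This line is the common kernel of the divided differences $[z_1,\dots,z_j]$, $1\le j<D$, which are continuous in $z$. Cofactors therefore give a nonzero member $f_z$ that is continuous in $z$. Put

$$y_j=\max_{[z_{j-1},z_j]}|f_z|,\qquad j=1,\dots,D.$$

If $z_{j-1}=z_j$, then $y_j=0$. Hence the continuous map

$$\Big(\frac{z_j-z_{j-1}}{n-1}\Big)_j\longmapsto\Big(\frac{y_j}{y_1+\dots+y_D}\Big)_j$$

sends every face of the standard simplex into itself. Such a map is onto, by a standard consequence of Brouwer's theorem.

Let $O\subset S$ be the open set of functions with $D-1$ simple zeros in $(1,n)$. For $f\in O$, let $Y(f)$ list the maxima of $|f|$ on the $D$ intervals cut out by these zeros. Rescaling $f_z$ shows that $Y(O\cap U_\infty)\supset(0,1)^D$.

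*The Jacobian.* Near a given member of $O$, each $Y_j(f)$ is the maximum of $f(x)$, or of $-f(x)$, over a fixed compact interval. So $Y$ is locally Lipschitz. Wherever it is differentiable, $\nabla Y_j=\pm\phi(x_j)$ for a maximizing point $x_j$. Its Jacobian is thus at most $m$ in absolute value, and the area formula gives $1\le m\operatorname{vol}(O\cap U_\infty)$. This proves (i).

For (ii), use the basis $\psi_1,\dots,\psi_D$ and put $w=\sqrt{K/D}$. All members of $S$ vanish where $w=0$. On $\{w>0\}$, the functions $f/w$ form a bounded weak Chebyshev space. Its determinants are at most $D^{D/2}$ by Hadamard's inequality. By (i), the set $W=\{f\in S:|f|\le w\}$ has

$$\operatorname{vol}W\ge D^{-D/2}\ge(2\pi e)^{-D/2}\omega_D.$$

Since $\int w^2d\mu=1$, the set $W$ lies in the unit ball of $L^2(\mu)$. Now apply Fact 1. ∎

### 5.2 Proof of Theorem 2

The key estimate is the following lemma, proved in Section 5.3. In it, and below, integrals of determinants are taken over increasing arguments, and $G=[\int\phi_i\phi_j\,dx]$.

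**Lemma 1** *Let $D\ge1$, $N=D+q$, and $t_1\le\dots\le t_N$ with $t_i<t_{i+q}$. Condition (3) is not assumed. For the B-splines of order $q$ on these knots,*

$$\int\Delta^{2\beta}\ge2^{-D}m^\beta\int\Delta^\beta\qquad(\beta=1,2)\tag{4}$$

*and*

$$C^{-N}\le\frac{\det G}{m^2\prod_ih_i}\le C^N.\tag{5}$$

Some known properties of B-splines will also be used. Let $M_{i,p}$ be the B-spline of order $p$ with knots $t_i,\dots,t_{i+p}$ and integral one. Put $h_{i,p}=(t_{i+p}-t_i)/p$ and $\phi_{i,p}=h_{i,p}M_{i,p}$.

**Fact 2** ([5], [6]; part (d) is from [17])

*(a) The B-splines of order $p$ span a weak Chebyshev space, and $\sum_i\phi_{i,p}\le1$.*

*(b) $M_{i,p}$ is the density of $\sum_{l=0}^p\lambda_lt_{i+l}$, where $\lambda$ is uniform on the standard simplex. For $p\ge2$, $\phi_{i,p}'=M_{i,p-1}-M_{i+1,p-1}$, where a B-spline whose knots all coincide is read as a point mass.*

*(c) If a new knot $z$ is inserted, the new B-splines $\hat M_{i,p}$ satisfy $M_{i,p}=\alpha_i\hat M_{i,p}+(1-\alpha_i)\hat M_{i+1,p}$. Here $\alpha_i$ is $(z-t_i)/(t_{i+p}-t_i)$, truncated to $[0,1]$.*

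*(d) $\sum_i|\theta_i|\le4^p\big\|\sum_i\theta_iM_{i,p}\big\|_{L^1}$ and $\big(\sum_ih_{i,p}\theta_i^2\big)^{1/2}\le4^p\big\|\sum_i\theta_i\phi_{i,p}\big\|$.*

Where the knots are sparse, a pointwise bound is available.

**Fact 3** *If a spline $f$ of order $q$ on $(x-\eta,x+\eta)$ has at most $q/2$ knots there, counted with multiplicity, then $f(x)^2\le C\frac q\eta\int_{x-\eta}^{x+\eta}f^2$.*

Proof. We may assume that $x=0$, $\eta=1$, $\int_{-1}^1f^2=1$ and $q\ge2$. Put $s=\lfloor q/2\rfloor\ge q/3$, and expand $f$ in B-splines with $q$-fold knots at $\pm1$.

On this sequence, a B-spline of order at least $q-s$ has more than $q/2$ knots, so one of them is $\pm1$. If its support meets $[-\frac12,\frac12]$, the support has length at least $\frac12$. By Fact 2(d), the coefficients of $f$ that matter on $[-\frac12,\frac12]$ are at most $4^q\sqrt{2q}$ in absolute value. By Fact 2(b), each of the first $s$ differentiations multiplies this bound by at most $4q$ and creates no point mass in $(-1,1)$. Hence

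$$|f^{(s)}|\le4^q\sqrt{2q}\,(4q)^s\le C^ss!\quad\text{on }[-\tfrac12,\tfrac12].$$

Let $g$ be the Taylor polynomial of $f$ at $0$ of degree less than $s$. Then $|f-g|\le1$ on $[-c,c]$ for an absolute $c\le\frac12$, so $\int_{-c}^cg^2\le4$. The orthonormal Legendre polynomials on $[-1,1]$ are at most $1$ in absolute value at $0$. Therefore $f(0)^2=g(0)^2\le4s/c$. ∎

*Reduction to a covering number.* Let $U_2$ be the $L^2$ unit ball of $S$, and put

$$W=U_2\cap rU_\infty,\qquad\rho=\operatorname{vol}U_2/\operatorname{vol}W.$$

Fact 1 gives $(\delta,r)$-nets with at most $(3\sigma/\delta)^D\rho$ points. By comparing volumes, a net of the whole ball needs at least $(\sigma/\delta)^D\rho$ points.

Let $H$ be the least number of subsets of $U_2$ with sup norm diameter at most $2r$ that cover $U_2$. Each such subset lies in a translate of $2W$. Together with Fact 1, this gives $2^{-D}\rho\le H\le3^D\rho$. It remains to show that

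$$c^DB(r)^D\le H\le C^DB(r)^D.\tag{6}$$

Both halves use the following consequence of Lemma 1. Let $\tilde S$ be a direct sum of spline spaces of order $q$ on non-overlapping intervals, with at most $13N$ knots in all. Denote its dimension by $d$, its B-spline integrals by $\tilde h_i$, and its unit balls by $\tilde U_2$ and $\tilde U_\infty$. Its Gram determinant $\det\tilde G$ and $\operatorname{vol}\tilde U_\infty$ are products over the summands, and $\operatorname{vol}\tilde U_2=\omega_d(\det\tilde G)^{-1/2}$. Apply Theorem 1(i) and (5) to each summand. Since $d\le26D$ and $C^{-D}\le(D/d)^d\le C^D$, we obtain

$$c^D\prod_{i=1}^d(r^2D\tilde h_i)^{-1/2}\le\frac{\operatorname{vol}\tilde U_2}{\operatorname{vol}(r\tilde U_\infty)}\le C^D\prod_{i=1}^d(r^2D\tilde h_i)^{-1/2}.\tag{7}$$

*Lower bound in (6).* Call $i$ short if $r^2Dh_i<1$. If no index is short, then $B(r)=1$ and there is nothing to prove. Otherwise let $F$ consist of the short indices, together with every $l$ that lies between two short indices $i<i'\le i+q$. Such an $l$ has $h_l\le h_i+h_{i'}$, so $r^2Dh_l<2$ throughout $F$.

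The maximal runs of consecutive indices in $F$ are more than $q$ apart. They therefore use disjoint parts of the knot sequence, and (7) applies to $\tilde S=\operatorname{span}\{\phi_l:l\in F\}$. Each set of a cover meets $\tilde S$ inside a translate of $2r\tilde U_\infty$. Hence

$$H\ge c^D\prod_{l\in F}(r^2Dh_l)^{-1/2}\ge c^D2^{-D/2}B(r)^D.$$

*Upper bound in (6).* Put $\eta=q/(r^2D)$, and divide the line into cells by a grid of spacing $\eta$. Let $e_i$ be the distance from $t_i$ to the grid. For a uniformly shifted grid, $\log(\eta/e_i)$ has mean $1+\log2$. We can therefore fix a grid with

$$\sum_{i=1}^N\log(\eta/e_i)\le2N.\tag{8}$$

Call a cell heavy if the concentric open interval of length $3\eta$ contains more than $q/2$ of $t_1,\dots,t_N$. There are at most $6N/q$ heavy cells. Let $E$ be the part of $[0,1]$ that they cover. Its length is at most $6N\eta/q\le12/r^2$.

If $x\in[0,1]\setminus E$, then $(x-\eta,x+\eta)$ contains at most $q/2$ knots. By (3) it contains neither $0$ nor $1$. Since $K(x)=\sup_{f\in U_2}f(x)^2$, Fact 3 gives $K(x)\le Cq/\eta=Cr^2D$. Apply Theorem 1(ii) with $\sigma=1$ and a small absolute $\delta$. It covers $U_2$ by $C^D$ sets whose sup norm diameter off $E$ is at most $2r$.

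To handle $E$, intersect each heavy cell with $[0,1]$. On each nonempty intersection, take the splines with the original interior knots and $q$-fold end knots. Let $\tilde S$ be the direct sum of these spaces. It has at most $N+2q(6N/q)=13N$ knots. Restriction to $E$ maps $U_2$ into $\tilde U_2$, and the bound on the length of $E$ gives $\frac r4\tilde U_\infty\subset\tilde U_2$. By Fact 1 and (7), $U_2$ is covered by at most

$$C^D\prod_i\Big(\frac{\eta}{q\tilde h_i}\Big)^{1/2}\tag{9}$$

sets whose sup norm diameter on $E$ is at most $2r$.

Here $q\tilde h_i$ is the support length of a B-spline of $\tilde S$, and there are three cases.

- If neither end of the support is a grid point, the B-spline is one of the original $\phi_l$. These contribute at most $B(r)^D$ to the product.
- If exactly one end is a grid point and the other is $t_l$, the length is at least $e_l$. Each $l$ occurs at most twice, so by (8) these contribute at most $e^{2N}$.
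- If both ends are grid points, the factor is $1$.

So (9) is at most $C^DB(r)^D$. Intersecting the sets of the two covers proves (6). ∎

### 5.3 Proof of Lemma 1

For $q=1$, $\Delta$ is the indicator of a box with sides $h_i$, and the lemma is immediate. Let $q\ge2$, and suppose first that $t_1<\dots<t_N$. For $1\le p\le N-1$ and $x_1<\dots<x_{N-p}$, define

$$\Delta_p(x)=\det[\phi_{i,p}(x_j)],\qquad P_p(t)=\int\det[M_{i,p}(x_j)]\,dx.$$

The logarithm of $P_p$ can be of order $-pN$. The point of the next lemma, proved in Section 5.4, is that a single step in $p$ changes it only by $O(N)$.

**Lemma 2** *For distinct knots and $2\le p\le N-1$, $\ |\log P_p(t)-\log P_{p-1}(t)|\le19N$.*

*A volume formula.* The formula (12) below is essentially that of Olshanski [15], and its short derivation is included. Let $p\ge2$, and let $F_i$ be the distribution function of $M_{i,p-1}$, so that $\phi_{i,p}=F_i-F_{i+1}$. Put $x_0=-\infty$ and $x_{N-p+1}=\infty$. Row and column operations give

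$$\Delta_p(x)=\det[F_i(x_j)-F_i(x_{j-1})]_{i,j=1}^{N-p+1}=\int_{x_{j-1}<y_j<x_j}\det[M_{i,p-1}(y_j)]\,dy.\tag{10}$$

Let $\mathcal A_p=\{(a,b):1\le a<b\le N,\ b-a\le p\}$. Let $\mathcal O_p(t)\subset\mathbb R^{\mathcal A_p}$ be the polytope of arrays satisfying

$$x_{a,b-1}\le x_{a,b}\le x_{a+1,b},\qquad\text{where }x_{a,a}=t_a.\tag{11}$$

Put $\Pi_p(t)=\prod_{(a,b)\in\mathcal A_p}(t_b-t_a)/(b-a)$. By (10) and induction, $\Pi_{p-1}\Delta_p(x)$ is the volume of the section of $\mathcal O_p(t)$ on which the last row $(x_{a,a+p})_a$ equals $x$. Hence $\Delta_p\ge0$ and

$$\operatorname{vol}\mathcal O_p(t)=\Pi_p(t)P_p(t),\tag{12}$$

which also holds for $p=1$.

By the Brunn–Minkowski inequality, $\Delta=\Delta_q$ is log-concave on the increasing vectors. Let $x^*$ be a maximizer. Integrating $\Delta((x+x^*)/2)^{2\beta}\ge m^\beta\Delta(x)^\beta$ over $x$ gives (4). Andréief's identity gives $\det G=\int\Delta^2$, and $\int\Delta=P_q\prod_ih_i$. Therefore

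$$2^{-D}\,mP_q\prod_ih_i\le\det G\le mP_q\prod_ih_i.\tag{13}$$

*Comparison of $m$ with $P_{q-1}$.* Consider the zonoid

$$Z_p=\Big\{\Big(\int uM_{i,p}\Big)_i:\ |u|\le1\Big\}\subset[-1,1]^{N-p}.$$

Its support function is $\theta\mapsto\|\sum_i\theta_iM_{i,p}\|_{L^1}$. The volume formula for zonoids [18] gives

$$\operatorname{vol}Z_p=2^{N-p}P_p.\tag{14}$$

Let $Z'\subset\mathbb R^D$ be the image of $Z_{q-1}$ under $z\mapsto(z_i-z_{i+1})_{i\le D}$. These differences and $z_1\in[-1,1]$ form a change of variables with Jacobian $\pm1$. So $\operatorname{vol}Z'\ge2^DP_{q-1}$.

By Fact 2(b), the support function of $Z'$ at $\theta$ is $\|f'\|_{L^1}$, where $f=\sum_i\theta_i\phi_i$. The function $f$ vanishes at $t_1$ and $t_N$, and $f'$ has at most $D$ sign changes. Hence $\|f'\|_{L^1}\le2D\|f\|_\infty$, which means that $U_\infty$ lies in $2D$ times the polar body of $Z'$. By the Blaschke–Santaló inequality [18], the volumes of $Z'$ and its polar have product at most $\omega_D^2$. With Theorem 1(i), this gives

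$$\frac1m\le\operatorname{vol}U_\infty\le\frac{(2\pi e)^D}{P_{q-1}}.$$

On the other hand, (10) shows that $m\le P_{q-1}$. By Lemma 2, $C^{-N}\le P_q/m\le C^N$, and (5) follows from (13).

*Repeated knots.* Approximate $t$ by strictly increasing sequences $t^\varepsilon$, and take $p=q$ in the definition of $F_i$. By Fact 2(b), $F_i^\varepsilon\to F_i$ weakly. The limit is continuous unless $t_i=\dots=t_{i+q-1}$, in which case it is a unit step. No knot has multiplicity above $q$, so at most one $F_i$ jumps at any given point.

It follows that if $x^\varepsilon\to x$, every limit point of $\phi^\varepsilon(x^\varepsilon)$ lies on the segment from $\phi(x-)$ to $\phi(x+)$. Multilinearity of the determinant gives $\limsup m^\varepsilon\le m$, and convergence off the knots gives $\liminf m^\varepsilon\ge m$. All the integrals converge by dominated convergence. Thus (4) and (5) pass to the limit. ∎

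### 5.4 Proof of Lemma 2

Write $\ell_p=\log P_p$. For $j=0,\dots,p$, let $t^j$ be obtained from $t$ by deleting all $t_i$ with $i\equiv j\pmod{p+1}$. At least $p$ knots remain. We will compare both $\ell_p(t)$ and $\ell_{p-1}(t)$ with the numbers $\ell_{p-1}(t^j)$.

**Fact 4** $\ \Big|(p-1)\ell_p(t)-\sum_{j=0}^p\ell_{p-1}(t^j)\Big|\le2pN.$

Proof. Order the pairs $(a,b)$ with $0\le b-a\le p$ coordinatewise. Then (11) says that the array is order preserving. Let $\mathcal C_p(t)$ be the set of $u\in[0,\infty)^{\mathcal A_p}$ such that

$$u_{a_1,b_1}+\dots+u_{a_l,b_l}\le t_{b_l}-t_{a_1}\tag{15}$$

for every chain $(a_1,b_1)<\dots<(a_l,b_l)$ in $\mathcal A_p$.

The polytopes $\mathcal C_p(t)$ and $\mathcal O_p(t)$ have the same volume. This follows from Stanley's transfer map [21], in the form given by Ardila, Bliem and Salazar [1]. Explicitly, put $u_v=x_v-\max_{w<v}x_w$ for $v\in\mathcal A_p$, where $w$ may be a diagonal pair. This map is a triangular, volume preserving bijection of $\mathbb R^{\mathcal A_p}$. Its inverse expresses $x_v$ as the largest value of $t_{a_1}+\sum_iu_{a_i,b_i}$ over the chains that end at $v$. The array is order preserving exactly when $u\ge0$ and $x_{a,b}\le t_b$ for all $(a,b)$, and the latter condition is (15).

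Let $\mathcal A^j\subset\mathcal A_p$ consist of the pairs in which neither index is deleted in $t^j$. Any $p+1$ consecutive indices include exactly one deleted index. So two surviving indices are at most $p$ apart if and only if they are at most $p-1$ apart after renumbering. Dropping zero coordinates from a chain can only tighten (15). Hence the section of $\mathcal C=\mathcal C_p(t)$ by the coordinate subspace $\mathbb R^{\mathcal A^j}$ is exactly

$$\mathcal C^j=\mathcal C_{p-1}(t^j).$$

It is also the projection onto that subspace, because $\mathcal C$ is closed under replacing coordinates by zero.

Each pair in $\mathcal A_p$ belongs to exactly $p-1$ of the $p+1$ sets $\mathcal A^j$. With $n=|\mathcal A_p|\le pN$, we claim that

$$e^{-2n}\prod_j\operatorname{vol}\mathcal C^j\le(\operatorname{vol}\mathcal C)^{p-1}\le\prod_j\operatorname{vol}\mathcal C^j.\tag{16}$$

The right side is the inequality of Bollobás and Thomason [4]: if sets of coordinates cover every coordinate exactly $s$ times, the $s$-th power of the volume of a body is at most the product of the volumes of the corresponding projections.

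The left side is a version of the dual inequality of Liakopoulos [13], and it can be seen directly. Fix an ordering of $\mathcal A_p$, and let $T^j$ be the Knothe map from $(0,1)^{\mathcal A^j}$ to $\mathcal C^j$. It is triangular, with positive diagonal derivatives whose product is $\operatorname{vol}\mathcal C^j$. The average $T=\frac1{p+1}\sum_jT^j$ is triangular and injective. By convexity it maps $(0,1)^{\mathcal A_p}$ into $\mathcal C$. The inequality of arithmetic and geometric means gives

$$\partial_vT_v\ge\frac{p-1}{p+1}\prod_{j:\,v\in\mathcal A^j}(\partial_vT^j_v)^{1/(p-1)}.$$

Multiply over $v$, integrate, and use $\big(\frac{p+1}{p-1}\big)^{p-1}\le e^2$. This proves (16).

Finally, consider a pair with $b-a=l$. Its index difference drops to $l-1$ in exactly $l-1$ of the sequences in which it survives, and is unchanged in the others. Since $(l/(l-1))^{l-1}\le e$ for $l\ge2$,

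$$1\le\Pi_p(t)^{-(p-1)}\prod_j\Pi_{p-1}(t^j)\le e^n.$$

Combining this with (12) and (16) proves the fact. ∎

**Fact 5** *For $1\le p\le N-1$, $\ |\ell_p(t)|\le2pN$. If $t'$ is obtained by deleting $d$ knots and at least $p+1$ remain, then*

$$|\ell_p(t')-\ell_p(t)|\le N+2pd.$$

Proof. Put $n=N-p$, $Q=[-1,1]^n$ and $Z=Z_p$. Fact 2(d) gives $4^{-p}Q\subset Z\subset Q$, so the first claim follows from (14).

Insert the deleted knots one at a time. By Fact 2(c), the zonoid of $t'$ is $AZ$, where $A=A_1\cdots A_d$ is a product of bidiagonal stochastic matrices. In each factor the numbers $\alpha_i$ are nonincreasing, and at most $p$ of them lie in $(0,1)$. Match row $i$ with column $i$ if $\alpha_i\ge\frac12$, and with column $i+1$ otherwise. This matching is strictly increasing. For any set of rows, the minor on the matched columns is the product of the matched entries, and so is at least $2^{-p}$.

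All minors of the factors are nonnegative. By the Cauchy–Binet formula, some maximal minor of $A$ is therefore at least $2^{-pd}$. Since $A$ is stochastic, the number $\tau=\operatorname{vol}(AQ)/2^{n-d}$ satisfies $2^{-pd}\le\tau\le1$.

Let $L=\ker A$, which has dimension $d$. For every symmetric convex body $V\subset\mathbb R^n$,

$$\operatorname{vol}V\le\frac{\operatorname{vol}(V\cap L)\operatorname{vol}(AV)}{\sqrt{\det AA^T}}\le\binom nd\operatorname{vol}V.$$

The first inequality holds because the central section is the largest. The second is due to Rogers and Shephard [16]. Apply both to $Z$ and to $Q$, and divide. By (14),

$$2^{-n}\le\frac{P_p(t')}{\tau P_p(t)}\cdot\frac{\operatorname{vol}(Z\cap L)}{\operatorname{vol}(Q\cap L)}\le2^n.$$

The ratio of the two sections lies in $[4^{-pd},1]$, because $L$ has only $d$ dimensions. The second claim follows. ∎

Now apply Fact 5, with order $p-1$, to each $t^j$. The numbers of deleted knots add up to $N$, so

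$$\Big|\sum_j\ell_{p-1}(t^j)-(p+1)\ell_{p-1}(t)\Big|\le(3p+1)N.$$

Fact 4 and the bound $2|\ell_{p-1}(t)|\le4pN$ then give

$$(p-1)\,|\ell_p(t)-\ell_{p-1}(t)|\le(9p+1)N\le19(p-1)N.$$

This proves Lemma 2. ∎

### 5.5 Proofs of Corollary 1 and Theorem 3

*Corollary 1.* Let $k=D-q$ be the number of interior knots and $g$ the length of the shortest knot interval. Put $b=\min(q,k+1)$. The support of $\phi_i$ consists of $n_i=\min(i,b,D+1-i)$ knot intervals, and $Db\ge q(k+1)$. Hence

$$\frac1{Dh_i}\le\frac b{n_i}\cdot\frac1{(k+1)g},$$

where both factors on the right are at least one. Also $\sum_i\log(b/n_i)\le2\log(b^b/b!)\le2b$. All but at most $2k$ of the B-splines have support $[0,1]$, and those have $Dh_i\ge1$. Therefore

$$D\log B(1)\le b+\min\Big(\frac D2,k\Big)\log\frac1{(k+1)g}.$$

The first claim follows from $b\le D$ and $(k+1)g\ge1/R$. For dyadic knots, $g\ge2^{-J}$, so the right side is at most $(k+1)\big(1+\log\frac{2^J}{k+1}\big)\le2^J$. ∎

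*Theorem 3.* Andréief's identity gives $\det G_\nu\le m^2/D!$ for every design $\nu$. Equal masses at $x_1,\dots,x_D$ give $\det G_\nu=D^{-D}\Delta(x)^2$. Thus

$$D^{-D}m^2\le\sup_\nu\det G_\nu\le(e/D)^Dm^2.\tag{17}$$

Part (i) follows from (17), (5) and $N\le2D$.

For (ii), Hadamard's inequality gives

$$\prod_jK(x_j)\ge\det[\psi_i(x_j)]^2=\Delta(x)^2/\det G.$$

If $\mu$ has density $K/D$, then Andréief's identity and (4) with $\beta=2$ yield

$$\det G_\mu=D^{-D}\int\Delta(x)^2\prod_jK(x_j)\,dx\ge D^{-D}\,\frac{\int\Delta^4}{\int\Delta^2}\ge(2D)^{-D}m^2.$$

By (17), $\operatorname{eff}(\mu)\ge1/(2e)$. ∎

## References

[1] F. Ardila, T. Bliem, and D. Salazar. Gelfand–Tsetlin polytopes and Feigin–Fourier–Littelmann–Vinberg polytopes as marked poset polytopes. *Journal of Combinatorial Theory, Series A*, 118:2454–2462, 2011.

[2] A. Barron, L. Birgé, and P. Massart. Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 113:301–413, 1999.

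[3] L. Birgé and P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

[4] B. Bollobás and A. Thomason. Projections of bodies and hereditary properties of hypergraphs. *Bulletin of the London Mathematical Society*, 27:417–424, 1995.

[5] C. de Boor. *A Practical Guide to Splines*, revised edition. Springer, 2001.

[6] H. B. Curry and I. J. Schoenberg. On Pólya frequency functions IV: The fundamental spline functions and their limits. *Journal d'Analyse Mathématique*, 17:71–107, 1966.

[7] C. Davis. Extrema of a polynomial. *American Mathematical Monthly*, 64:679–680, 1957.

[8] C. H. Fitzgerald and L. L. Schumaker. A differential equation approach to interpolation at extremal points. *Journal d'Analyse Mathématique*, 22:117–134, 1969.

[9] T.-M. Huang. An adaptive knot selection method for regression splines via penalized minimum contrast estimation. Final report, project NSC 102-2118-M-004-007, National Chengchi University, 2014.

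[10] V. K. Kaishev. Optimal experimental designs for the B-spline regression. *Computational Statistics & Data Analysis*, 8:39–47, 1989.

[11] B. S. Kashin. On some properties of the space of trigonometric polynomials with the uniform norm. *Trudy Matematicheskogo Instituta imeni V. A. Steklova*, 145:111–116, 1980.

[12] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

[13] D.-M. Liakopoulos. Reverse Brascamp–Lieb inequality and the dual Bollobás–Thomason inequality. *Archiv der Mathematik*, 112:293–304, 2019.

[14] T. Lyche. A note on the condition numbers of the B-spline bases. *Journal of Approximation Theory*, 22:202–205, 1978.

[15] G. Olshanski. Projections of orbital measures, Gelfand–Tsetlin polytopes, and splines. *Journal of Lie Theory*, 23:1011–1022, 2013.

[16] C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *Journal of the London Mathematical Society*, 33:270–281, 1958.

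[17] K. Scherer and A. Yu. Shadrin. New upper bound for the B-spline basis condition number II. *Journal of Approximation Theory*, 99:217–229, 1999.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[19] X. Shen and W. H. Wong. Convergence rate of sieve estimates. *The Annals of Statistics*, 22:580–615, 1994.

[20] S. D. Silvey, D. M. Titterington, and B. Torsney. An algorithm for optimal designs on a finite design space. *Communications in Statistics, Theory and Methods*, 7:1379–1389, 1978.

[21] R. P. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1:9–23, 1986.

[22] Y. Zhong. An improvement on B-spline basis condition number. arXiv:2606.12270, 2026.
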